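\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pmm}{\{-1,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Dx}{D_{\mathbf{x}}}
\newcommand{\Popt}{\mathsf{P}_{opt}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
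\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{On the Sample Complexity of Polynomial-Approximated Classes: Integer Exponents and a Fourier-based Algorithm That Attains Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial regression learns a class of Boolean functions of $d$ variables from roughly $d^k$ examples, where the approximation degree $k$ grows with the accuracy. We determine the true exponent of $d$. Suppose that a polynomial-approximated class is closed under fixing, negating and identifying variables. If its sample complexity is bounded by some fixed power of $d$, then it is $O(\log d)$, or it is $\Theta(d^j)$ for one integer $j$ at all sufficiently fine accuracies. The reason is a structure theorem: every concept is close to a bounded sum of products of polynomials of degree at most $j$. A Fourier-based algorithm with square loss attains this exponent. It reaches error $\Popt+\epsilon$ from $O_\epsilon(d^j\log d)$ correlated pairs of examples in time $\widetilde O_\epsilon(d^{3j})$. For an arbitrary class with degree-$k$ approximations of square error $\epsilon^2$, we show that excess error $\alpha$ costs $d^{\Theta(k\epsilon^4/\alpha^2)}$ examples in the worst case.
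\end{abstract}

\section{Introduction}
We consider agnostic PAC learning \cite{KSS} of Boolean functions of $d$ variables under a product distribution. The labels are arbitrary, $\Popt$ is the least error within a concept class, and the goal is a predictor with error at most $\Popt+\epsilon$. The standard tool is polynomial approximation. Suppose that each concept is within $\epsilon$ of a degree-$k$ polynomial in $2$-norm. With $d^{O(k)}$ examples, $\mathcal L_1$ regression then reaches $\Popt+O(\epsilon)$ \cite{KKMS}, while $\mathcal L_2$ regression and the low-degree algorithm \cite{LMN} reach $2\Popt+O(\epsilon)$ \cite{HS21}.

The degree $k$ grows as $\epsilon$ shrinks, but the VC dimension of the class does not. The last theorem of Heidari and Szpankowski \cite{HS21} is stated, without proof, with a rate governed by the VC dimension in place of $d^k$. An arbitrary least-squares solution cannot have such a rate, because few examples leave it almost unconstrained off the sample. Still, the statement raises two basic questions. How many examples does a polynomial-approximated class really need? Can a Fourier-based method with square loss work with that many, in comparable time, and without the factor $2$?

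We answer the first question, and we answer the second positively when the examples arrive in correlated pairs. Some access beyond independent examples appears to be necessary. With independent examples, statistical query algorithms need complexity $d^{\Omega(1/\epsilon^2)}$ already for half-spaces \cite{KKMS,DFTWW}.

\subsection{Our approach}
We replace the space of degree-$k$ polynomials by a much smaller nonlinear set, namely the products of polynomials of degree at most $j$ on disjoint sets of variables. Such a product can have degree $k$, but it has only $O(kd^j)$ parameters.

To show that these products suffice, we hash the variables of a concept at random into a number of buckets of order $L$, where $L$ does not depend on $d$. This acts on the Fourier coefficients as a random linear sketch. Consider a tensor of coefficients that has no factor of order at most $j$. Its sketch behaves like a random vector with at least $L^{j+1}$ degrees of freedom. It is therefore nearly orthogonal to all members of any fixed family with entropy $o(L^{j+1})$, and the hashed concepts form such a family. We split off the factors of order at most $j$ one at a time, and conclude that only complete products can correlate with a concept.

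The algorithm finds the factors as leading eigenvectors of matrices with at most $d^j$ rows. It then decreases the square loss greedily along their products.

\subsection{Summary of the Results}
A class is \emph{projection-closed} if it is closed under fixing, negating and identifying variables. Examples are half-spaces, polynomial threshold functions of fixed degree, juntas, DNFs of fixed width, and Boolean combinations of a fixed number of these.

\textbf{1)} Every projection-closed, polynomial-approximated class has an exponent $j\in\{0,1,\dots,\infty\}$ that does not depend on the accuracy. It is finite whenever the VC dimension is polynomial in $d$. For $1\le j<\infty$ we prove the following (Theorems \ref{thm:structure} and \ref{thm:main}).
\begin{itemize}
\item Every concept is $\epsilon$-close to a sum of $O_\epsilon(1)$ products of polynomials of degree at most $j$.
\item For all small $\epsilon$, the metric entropy and the sample complexity are $\Theta_\epsilon(d^j)$, with or without membership queries. Thus growth rates such as $d^{3/2}$ or $d\log d$ never occur.
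\item Algorithm \ref{alg} reaches $\Popt+\epsilon$ from $O_\epsilon(d^j\log d)$ correlated pairs in time $\widetilde O_\epsilon(d^{3j})$. It uses nothing about the class except three numerical parameters.
\end{itemize}
When $j=0$, the concepts are close to juntas and $O_\epsilon(\log d)$ independent examples suffice.

\textbf{2)} For an arbitrary class with degree-$k$ approximations of square error $\epsilon^2$, the best excess error attainable from about $d^j$ examples has order $\epsilon^2\sqrt{k/j}$ in the worst case, and Algorithm \ref{alg} attains it (Theorem \ref{thm:general}). In particular, error $\Popt+O(\epsilon)$ requires only the exponent $\lceil\epsilon^2k\rceil$, where \cite{KKMS,HS21} use an exponent of order $k$.

The upper bounds hold for known product distributions with bounded biases, and the lower bounds are for the uniform distribution. The factors that do not depend on $d$ are large, and we have not optimized them.

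\subsection{Related Works}
Degree bounds for regression were developed in \cite{KKMS,BOW,FKV,PSW}. They give an exponent of $d$ that grows with the accuracy. For juntas, the factor $2$ of $\mathcal L_2$ regression was removed in \cite{HS23}. The closest work on sample complexity is that of Eskenazis, Ivanisvili and Streck \cite{EI,EIS}. They obtain $O(\log d)$ examples for bounded low-degree functions, and for Boolean functions whose Fourier tail is small enough for Bourgain's junta theorem \cite{Bourgain,KKO} to apply. Theorem \ref{thm:general} treats the heavier tails.

With membership queries, agnostic learners are known for functions with sparse spectrum \cite{GKK} and, recently, for DNFs \cite{DNF}. The closest algorithmic work is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ}. They learn functions of a few linear forms under the Gaussian distribution in time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$. There the structure is assumed and corresponds to $j=1$. We derive the structure from the size of the class, for every $j$. Our spectral step is a higher-order version of theirs.

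Several other tools are borrowed. The outer loop of the algorithm, including the use of the current sign as a test function, comes from boosting and weak regularity \cite{TTV,Feldman,KK}. Random bucketing is from \cite{Peres,BOW}. Lemma \ref{lem:moment} is a crude form of Lata{\l}a's moment bound \cite{Latala}, with explicit constants. Lemma \ref{lem:decomp} is in the spirit of the regularity lemma of \cite{DS}. Lemma \ref{lem:tail} adapts the proof of Bourgain's theorem in \cite{KKO}. The principle that a small hereditary family must be structured also appears for graphs \cite{SZ}, hypergraphs \cite{CT} and varieties of tensors \cite{BDE}.

\section{Preliminaries}
\noindent\textbf{Notation:}
Let $D$ be a distribution on $\pmm^d\times\pmm$. Throughout, its marginal $\Dx$ is a known product distribution in which each coordinate takes each value with probability at least $\lambda\in(0,1/2]$. We write $\eta(x)=\EE[Y\mid X=x]$, $[m]=\{1,\dots,m\}$, $\clip[t]=\max\{-1,\min\{1,t\}\}$ and $\sign[0]=1$. Time means arithmetic operations, with an eigendecomposition counted at cubic cost. The failure probability is $\delta\in(0,1/2]$.

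\subsection{A Hilbert Space Representation}
Inner products and norms of functions are those of $\mathcal L_2(\Dx)$. Let $\psi_i$ be the $i$th coordinate normalized to mean $0$ and variance $1$. The parities $\psi_\cS=\prod_{i\in\cS}\psi_i$ form an orthonormal basis \cite{OD}. We put $\hat f(\cS)=\ip{f}{\psi_\cS}$, and $f^{\le k}$, $f^{>k}$ denote the parts of the expansion with $|\cS|\le k$ and $|\cS|>k$. As in \cite{HS21}, a class of Boolean functions is \emph{$(\epsilon,k)$-approximated} if $\norm{c^{>k}}\le\epsilon$ for each member $c$. We always take $\epsilon\in(0,1)$ and $k\ge1$.

A Boolean function $c$ has error $\err(c)=\PP\{Y\ne c(X)\}=\frac12-\frac12\ip{\eta}{c}$. For any real function $h$ we have $\ip{h}{c}\le\norm{h}_1=\ip{h}{\sign[h]}$. Hence, with $g=\eta-h$,
\begin{equation}\label{eq:error}
\err(\sign[h])\le\err(c)+\tfrac12|\ip{g}{c}|+\tfrac12|\ip{g}{\sign[h]}|.
\end{equation}

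\begin{definition}
For $j\ge1$, let $\cQ_{j,k}$ be the set of products $u_1\cdots u_s$, $s\ge0$, with the following properties. The factors depend on disjoint sets of variables. Each $u_l$ has norm $1$ and is a combination of parities of a single size $r_l\in[j]$. Lastly, $\sum_lr_l\le k$. Let $\cQ_{0,k}=\{\psi_\cS:|\cS|\le k\}$. All these functions have norm $1$. Define
\[
\Delta_{j,k}(g)=\max_{\phi\in\cQ_{j,k}}|\ip{g}{\phi}|.
\]
\end{definition}

The \emph{metric entropy} $\Ent(\mathcal F,\beta)$ is the natural logarithm of the least number of balls of radius $\beta$ that cover $\mathcal F$. We write $\Ent_u$ when the underlying distribution is uniform.

\begin{fact}[\cite{Haussler}]\label{fact:vc}
If a Boolean class $\mathcal F$ has VC dimension at most $v$, where $v\ge1$, then $\Ent(\mathcal F,\beta)=O(v\log(2/\beta))$ for all $\beta\in(0,1]$ and under every distribution.
\end{fact}

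\subsection{Correlated Pairs}
Draw $X\sim\Dx$ and a uniformly random set $\cR\subseteq[d]$. Obtain $X'$ from $X$ by redrawing the coordinates in $\cR$. Label the two points independently according to $D$. We call $(X,Y,X',Y')$ a \emph{correlated pair}. This is the noise sensitivity model of \cite{BMOS}, which arises in learning from random walks. The learner chooses no inputs, and a pair can also be produced by two non-adaptive membership queries. We may assume that $\cR$ is observed, since the learner can sample it from its conditional law given $(X,X')$.

\section{PAC Learning with Products of Polynomials}
The algorithm maintains a function $h$ with values in $[-1,1]$. For $r\in[j]$, define a matrix indexed by the $r$-element subsets of $[d]$:
\[
M_r[\cS,\cS']=\EE\big[(Y-h(X))(Y'-h(X'))\,\psi_\cS(X)\psi_{\cS'}(X')\,\mathbf 1\{\cS\cup\cS'\subseteq\cR\}\big].
\]
Given vectors $v_1,\dots,v_s$ indexed by subsets, and a coloring $\chi:[d]\to[s]$, let
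\[
v_l^\chi=\sum_{\cS\subseteq\chi^{-1}(l)}v_l[\cS]\,\psi_\cS .
\]
These $s$ polynomials depend on disjoint sets of variables.

\begin{algorithm}
\caption{Fourier-Based Learning with Products}\label{alg}
\textbf{Input:} Integers $1\le j\le k$, a tolerance $\tau\in(0,1]$, and correlated pairs.
\begin{algorithmic}[1]
\State Set $\tau_1=\tau/(2k^k)$, $\gamma=\tau_1^2/(3k^24^k)$, $\nu=\tau_1\gamma^{k/2}/4$ and $h\equiv0$.
\State For each $r\in[j]$, use fresh pairs to compute a symmetric estimate of $M_r$ within $\gamma$ in operator norm. Keep its orthonormal eigenvectors with eigenvalue at least $2\gamma$.
\State For every tuple $v_1,\dots,v_s$ of kept vectors, $0\le s\le k$, with repetitions allowed, draw $O(\nu^{-1}\log\frac1{\nu\delta})$ uniform colorings $\chi$ and list the functions $\clip[\nu\prod_lv_l^\chi]$. Add $\sign[h]$ to the list.
\State From fresh examples, estimate $\ip{\eta-h}{\phi}$ within $\nu^2/4$ for every listed $\phi$.
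\State If some estimate has absolute value at least $3\nu^2/4$, set $h\gets\clip[h\pm\nu^2\phi/2]$, using the sign of that estimate, and go to Step 2.
\State \Return $\sign[h]$.
\end{algorithmic}
\end{algorithm}

The next lemma is proved in Appendix \ref{app:alg}.

\begin{lem}\label{lem:alg}
With probability at least $1-\delta$, Algorithm \ref{alg} stops with a residual $g=\eta-h$ such that
\[
\norm g\le1,\qquad\Delta_{j,k}(g)\le\tau,\qquad|\ip{g}{\sign[h]}|\le\tau,
\]
after using at most $Ad^j\log(d/\delta)$ pairs and time $Ad^{3j}\log^2(d/\delta)$. Here $A=(k^k/(\lambda\tau))^{O(k)}$.
\end{lem}

In view of \eqref{eq:error}, it remains to bound $|\ip gc|$ in terms of $\Delta_{j,k}(g)$.

\section{Projection-Closed Polynomially Approximated Classes}
\begin{definition}
Let $\cC=(\cC_d)_{d\ge1}$, where $\cC_d$ is a nonempty set of Boolean functions of $d$ variables. A \emph{projection} of $c\in\cC_d$ is a function of $y\in\pmm^N$ obtained by replacing each $x_i$ with one of $\pm1,\pm y_1,\dots,\pm y_N$. The class is \emph{projection-closed} if every such projection lies in $\cC_N$. It is \emph{polynomial-approximated} if for every $\epsilon$ there is a $k$ such that all $\cC_d$ are $(\epsilon,k)$-approximated under the uniform distribution. Its \emph{exponent} is the least integer $j\ge0$ such that
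\begin{equation}\label{eq:exponent}
\liminf_{N\to\infty}\frac{\Ent_u(\cC_N,\beta)}{N^{j+1}}=0\qquad\text{for every }\beta>0.
\end{equation}
If there is no such integer, the exponent is $\infty$.
\end{definition}

By Fact \ref{fact:vc}, the exponent is at most $j$ when the VC dimension is $o(N^{j+1})$. We will show that the weak bound \eqref{eq:exponent} forces the entropy down to $O(N^j)$. First we record, by the argument of \cite{BOW}, that approximation carries over to $\Dx$.

\begin{lem}\label{lem:transfer}
If a projection-closed class is $(\epsilon,k)$-approximated under the uniform distribution, then it is $(2\epsilon,\lceil2k/\epsilon^2\rceil)$-approximated under $\Dx$.
\end{lem}
\begin{proof}
Draw $x^+,x^-\sim\Dx$ independently. Let $x(y)$ take its $i$th coordinate from $x^+$ or $x^-$ according to the sign $y_i$. Then $c(x(y))$ is a projection of $c$. Let $y$ be uniform, and let $y'$ flip each coordinate of $y$ with probability $t=\epsilon^2/(2k)$. Then $x(y')$ is distributed as $x(y)$ with each coordinate redrawn with probability $t$. Expanding first under $\Dx$, and then under the uniform distribution for fixed $x^\pm$, gives
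\[
\sum_\cS\big(1-(1-t)^{|\cS|}\big)\hat c(\cS)^2=1-\EE\big[c(x(y))c(x(y'))\big]\le2tk+\epsilon^2=2\epsilon^2.
\]
On the left, every set with $|\cS|>1/t$ has a coefficient above $1/2$.
\end{proof}

The following theorem is our main tool. Its hypothesis concerns a single dimension, and its conclusion holds in every dimension.

\begin{theorem}\label{thm:structure}
Let $\cC$ be projection-closed, $j\ge0$, $k\ge1$ and $\alpha\in(0,1]$. Put $\theta=\frac\alpha8\big(\frac{\lambda}{16k^{j+2}}\big)^k$. Suppose that some positive integer $L$ satisfies
\begin{equation}\label{eq:hyp}
\Ent_u(\cC_{kL},\theta)+2\le(\theta^2L)^{j+1}.
\end{equation}
Then there is $\Lambda$ with $1\le\Lambda\le L^{(2k)^{O((j+1)^2)}}$ such that, for every $d$, every $c\in\cC_d$ and every real function $g$,
\begin{equation}\label{eq:structure}
|\ip{g}{c^{\le k}}|\le\alpha\norm g+\Lambda\,\Delta_{j,k}(g).
\end{equation}
\end{theorem}

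The proof is in Section \ref{sec:proof}.

\subsection{PAC Learning Bounds}
\begin{theorem}\label{thm:main}
Let $\cC$ be projection-closed and polynomial-approximated, with exponent $1\le j<\infty$. For every $\epsilon$ and $\lambda$ there are $k$ and $A$ such that the following hold for all $d$ and $D$.
\begin{enumerate}
\item Every $c\in\cC_d$ is within distance $\epsilon$ of a linear combination of at most $A$ members of $\cQ_{j,k}$.
\item We have $\Ent(\cC_d,\epsilon)\le Ad^j$. Moreover, $A(d^j+\log\frac1\delta)$ independent examples suffice to reach error $\Popt+\epsilon$ with probability $1-\delta$.
\item Algorithm \ref{alg} reaches error $\Popt+\epsilon$ with probability $1-\delta$, from $Ad^j\log(d/\delta)$ pairs and in time $Ad^{3j}\log^2(d/\delta)$.
\end{enumerate}
Conversely, there is $\epsilon_0>0$ such that the following holds for all large $d$.
\begin{enumerate}
\setcounter{enumi}{3}
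\item We have $\Ent_u(\cC_d,\epsilon_0)\ge\epsilon_0d^j$. Under the uniform distribution, reaching error $\epsilon_0$ with probability $1/2$ requires $\epsilon_0d^j$ labels, even if $\Popt=0$ and adaptive membership queries are allowed.
\end{enumerate}
For exponent $0$, items 1 and 2 hold with $\log(2d)$ in place of $d^j$, and item 3 holds with $j=1$. For exponent $\infty$, item 4 holds for every $j\ge1$, with $\epsilon_0$ depending on $j$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:transfer}, we can choose $k\ge\max\{j,1\}$ so that every $\cC_d$ is $(\epsilon/4,k)$-approximated under $\Dx$. Let $\alpha=\epsilon/4$. The quantity $\Ent_u(\cC_N,\theta)$ is nondecreasing in $N$: add a dummy variable to the concepts, and average it out of the centers of a cover. So \eqref{eq:exponent} gives \eqref{eq:hyp} with $L=\lfloor N/k\rfloor$ for a suitable large $N$. Thus \eqref{eq:structure} holds with $\Lambda$ independent of $d$.

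\emph{Item 1.} The right side of \eqref{eq:structure} is the support function of a compact convex set, namely the sum of the ball of radius $\alpha$ and $\Lambda\,\mathrm{conv}(\pm\cQ_{j,k})$. By separation, $c^{\le k}$ belongs to this set. So it is within $\alpha$ of $\Lambda\EE[\phi]$, for some random $\phi\in\pm\cQ_{j,k}$. The average of $n_0=\lceil(\Lambda/\alpha)^2\rceil$ independent copies of $\Lambda\phi$ has mean square distance at most $\alpha^2$ from its expectation. Hence $c$ is within $3\epsilon/4$ of some function $\frac{\Lambda}{n_0}\sum_{i\le n_0}\phi_i$ with $\phi_i\in\pm\cQ_{j,k}$.

\emph{Item 2.} To cover $\cQ_{j,k}$ at radius $\alpha/\Lambda$, choose the degrees of the factors, in at most $2^k$ ways. Then assign the variables to the factors, in at most $k^d$ ways. Lastly, choose each factor from an $\alpha/(k\Lambda)$-net of a unit sphere in a space of dimension at most $d^j$. By independence, the distance between two such products is at most the sum of the distances between their factors. This cover has logarithmic size $O(kd^j\log(3k\Lambda/\alpha))$. When $j=0$ we use $|\cQ_{0,k}|\le(d+1)^k$ instead. Replacing each $\phi_i$ by a nearby point of the cover proves the entropy bound.

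Now cover $\cC_d$ at radius $\epsilon/2$ and choose one concept in each ball. Every concept disagrees with some chosen one with probability at most $\epsilon^2/4$. Minimize the empirical error over the chosen concepts. Hoeffding's inequality and a union bound give the sample size.

\emph{Item 3.} Run the algorithm with $\tau=\epsilon/(4\Lambda)$. By Lemma \ref{lem:alg} and \eqref{eq:structure}, every $c\in\cC_d$ satisfies $|\ip gc|\le\norm{c^{>k}}+\alpha+\Lambda\tau\le3\epsilon/4$. Now apply \eqref{eq:error}. For exponent $0$, note that \eqref{eq:exponent} also holds with $j=1$.

\emph{Item 4.} Condition \eqref{eq:exponent} fails for $j-1$. So for some $\beta>0$ and all large $d$, there are $e^{\Omega(d^j)}$ concepts at pairwise distance greater than $\beta$. Any two disagree with probability greater than $\beta^2/4$. Hence a predictor has error at most $\beta^2/8$ for at most one of them. Take the target uniformly among these concepts. Once all other randomness is fixed, a learner that sees $n$ labels has at most $2^n$ possible outputs. Its success probability is therefore at most $2^ne^{-\Omega(d^j)}$.
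\end{proof}

A bound on the VC dimension makes the constant explicit.

\begin{corollary}\label{cor:vc}
Let $1\le j\le k$ and $K\ge1$. Suppose that $\cC$ is projection-closed, that $\cC_N$ has VC dimension at most $KN^j$ for all $N$, and that $\cC_d$ is $(\epsilon,k)$-approximated under $\Dx$. Then item 3 of Theorem \ref{thm:main} holds with $A=(K/(\lambda\epsilon))^{(2k)^{O(j^2)}}$.
\end{corollary}
\begin{proof}
Take $\alpha=\epsilon/2$. By Fact \ref{fact:vc}, condition \eqref{eq:hyp} holds for some $L=O(Kk^j\theta^{-2j-3})$. With $\tau=\epsilon/(4\Lambda)$, the excess error in \eqref{eq:error} is at most $\frac12(\epsilon+\alpha+\Lambda\tau+\tau)\le\epsilon$. Substituting the bound on $\Lambda$ in Lemma \ref{lem:alg} gives $A$.
\end{proof}

\section{Proof of Theorem \ref{thm:structure}}\label{sec:proof}
We assume $j\ge1$ and treat $j=0$ at the end. Let $q$ be the largest even integer not exceeding $(\theta^2L)^{j+1}$. By \eqref{eq:hyp}, we have $L\ge2$, $q\ge2$ and $q\ge\Ent_u(\cC_{kL},\theta)$. Set
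\[
w=k^{j+1},\qquad\kappa=L^{-(j+2)k^3},\qquad R=(2/\kappa)^{(5w)^{j+1}},\qquad\theta'=4(k/\lambda)^k\theta .
\]

\subsection{Splitting off Small Factors}
Let $0\le m\le k$, and let $\Gamma_1,\dots,\Gamma_m$ be disjoint subsets of $[d]$. Put $V_l=\RR^{\Gamma_l}$ and $V_I=\bigotimes_{l\in I}V_l$. We consider tensors $T\in U\otimes V_{[m]}$. Here $U$ is any finite-dimensional Hilbert space. In the induction below it will hold the modes that have already been sketched.

We write $\norm T$ for the Euclidean norm, and $T\cdot B$ for the contraction of $T$ with $B\in V_I$. Call $I\subseteq[m]$ \emph{small} if $1\le|I|\le j$. There are at most $w$ small sets. Define
\[
\norm T_I=\max_{B\in V_I,\ \norm B=1}\norm{T\cdot B},\qquad
\norm T_\otimes=\max\norm{T\cdot(B_1\otimes\dots\otimes B_s)}.
\]
The second maximum is over all partitions of $[m]$ into small sets $I_1,\dots,I_s$ and all unit tensors $B_l\in V_{I_l}$. For $m=0$ it equals $\norm T$. Note that $\norm T_I$ is the operator norm of $T$, viewed as a matrix whose rows are indexed by the modes in $I$.

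\begin{lem}\label{lem:decomp}
If $\norm T\le1$, then $T=T_0+\sum_{I\text{ small}}T_I$, where every term has norm at most $1$ and
\begin{enumerate}
\item $\norm{T_0}_I\le\kappa$ for every small $I$;
\item $T_I$ is a sum of at most $R$ terms $B_p\otimes F_p$, with $B_p\in V_I$ a unit tensor and $\norm{F_p}_\otimes\le R\norm T_\otimes$.
\end{enumerate}
\end{lem}

\begin{proof}
We first claim that, for a unit tensor $B\in V_I$ and any $F\in U\otimes V_{[m]\setminus I}$,
\begin{equation}\label{eq:closure}
\norm{B\otimes F}_\otimes\le\norm F_\otimes.
\end{equation}
Take unit tensors $C_l$ on small sets $J_l$ that partition $[m]$. Write the singular value decomposition of $C_l$ between $J_l\cap I$ and $J_l\setminus I$ as $C_l=\sum_ps_{l,p}\,C'_{l,p}\otimes C''_{l,p}$. If one side is empty, there is a single term. Then
\[
(B\otimes F)\cdot\bigotimes_lC_l=\sum_{(p_l)}\Big(\prod_ls_{l,p_l}\Big)\Big\langle B,\bigotimes_lC'_{l,p_l}\Big\rangle\ F\cdot\bigotimes_lC''_{l,p_l}.
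\]
The last factor has norm at most $\norm F_\otimes$. The squares of the first factors sum to $1$. The squares of the second factors sum to at most $1$, by Bessel's inequality. So \eqref{eq:closure} follows from Cauchy--Schwarz.

Set $t_j=\kappa/2$ and $t_{r-1}=t_r^{5w}$. Start from $T'=T$, and visit each small set once, in order of nondecreasing size. At a set $I$ of size $r$, let $B_p\in V_I$ be the singular vectors of $T'$ whose singular values are at least $t_r$. Put
\[
F_p=T'\cdot B_p,\qquad T_I=\sum_pB_p\otimes F_p,
\]
and replace $T'$ by $T'-T_I$. Both $T_I$ and the new $T'$ are orthogonal projections of the old $T'$, so their norms are at most $1$. In particular, there are at most $t_r^{-2}$ terms. After this step, $\norm{T'}_I\le t_r$. Let $T_0$ be the final $T'$.

Since $I$ is small, $\norm{F_p}_\otimes\le\norm{T'}_\otimes$. By \eqref{eq:closure}, each step multiplies $\norm{T'}_\otimes$ by at most $1+t_1^{-2}\le t_1^{-3}$. As $t_1^{-3w}\le R$, item 2 follows.

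For item 1, we examine how the step at $I$ affects a set $J$ that was visited earlier. If $J\cap I=\emptyset$, the projection commutes with contraction on $J$, so $\norm{T'}_J$ does not increase. Otherwise $1\le|J\cap I|<r$. Write $F_p=s_pF'_p$ with $\norm{F'_p}=1$, where $s_p$ is the singular value. Then $s_pB_p$ is the contraction of $T'$ with $F'_p$. Operator norms multiply under tensor products, so
\[
\norm{B_p\otimes F_p}_J\le\norm{s_pB_p}_{J\cap I}\le\norm{T'}_{J\cap I}.
\]
Thus the step increases $\norm{T'}_J$ by at most $t_r^{-2}\max_{1\le|J'|<r}\norm{T'}_{J'}$.

After the singletons are visited, all their norms are at most $t_1$, because they are disjoint. Let $r\ge2$, and suppose that all sets of size less than $r$ have norm at most $2t_{r-1}$ before we start on size $r$. Each of the next steps, of which there are at most $w$, multiplies this bound by at most $1+t_r^{-2}$. After these steps, every set of size at most $r$ has norm at most
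\[
t_r+(1+t_r^{-2})^w\,2t_{r-1}\le t_r+2t_r^{2w}\le2t_r.
\]
The case $r=j$ gives item 1.
\end{proof}

\subsection{Tensors without Small Factors}
The $q$-norm of a Gaussian polynomial of degree $m$ can grow like $q^{m/2}$. When there are no small factors, the exponent is divided by $j+1$.

\begin{lem}\label{lem:moment}
Let $m\ge1$. Suppose that $W\in V_{[m]}$ satisfies $\norm W\le\sigma$, and $\norm W_I\le\sigma q^{-m^3}$ for every small $I$. If $G_l\in V_l$ are independent standard Gaussian vectors, then
\[
\big(\EE\ip{W}{G_1\otimes\dots\otimes G_m}^q\big)^{1/q}\le m^m\sigma\,q^{m/(2j+2)}.
\]
\end{lem}

\begin{proof}
By Wick's formula, the $q$th moment is a sum over $m$-tuples of perfect matchings of $[q]$. Regard a tuple as a multigraph in which the $l$th matching has color $l$. Its contribution is obtained by placing a copy of $W$ at each vertex and contracting along all edges.

At each vertex, group the $m$ colors into \emph{bundles} according to the neighbor to which they lead. Call the vertex \emph{light} if one of its bundles is small. Let $\ell$ be the number of light vertices.

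Order the vertices and perform the contractions in that order. Each vertex acts as a linear map from its backward edges to its forward edges, tensored with an identity. This map has operator norm at most $\sigma$. Its norm is at most $\sigma q^{-m^3}$ if the backward colors form a small set. Consider a light vertex with $t\le m$ neighbors. In a random order, the neighbor along a given small bundle is its only earlier neighbor with probability $\frac1{t(t+1)}\ge\frac1{2m^2}$. So in some order at least $\ell/(2m^2)$ vertices have a small backward set. The contribution of the graph is therefore at most $\sigma^qq^{-m\ell/2}$ in absolute value.

It remains to count the graphs. There are at most $m^{mq}$ ways to choose the bundles at all vertices, and this choice determines $\ell$. The number of bundles is then at most $m\ell+mq/(j+1)$. To specify the graph, repeatedly take the first unmatched bundle and name the vertex at its other end. This leaves at most $q^{m\ell/2+mq/(2j+2)}$ possibilities. Multiplying the three bounds completes the proof.
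\end{proof}

\subsection{The Random Sketch}
For each $i\in[d]$, draw a uniform bucket $\pi(i)\in[L]$. Also draw $x^+,x^-\sim\Dx$. All these draws are independent. The variables
\[
\xi_i=\big(\psi_i(x^+)-\psi_i(x^-)\big)/\sqrt2
\]
are independent and symmetric, have variance $1$, and satisfy $|\xi_i|\le\lambda^{-1/2}$. Define $\Xi_l:V_l\to\RR^L$ on the standard basis by $\Xi_le_i=\xi_ie_{\pi(i)}$. Let $\Xi_I$ apply these maps to the modes in $I$, and put $\Xi=\Xi_{[m]}$. The maps $\Xi_l$ are independent and $\EE[\Xi_l^{\mathsf T}\Xi_l]$ is the identity. Hence $\EE\norm{\Xi_IT}^2=\norm T^2$.

\begin{lem}\label{lem:sketch}
Let $\cB$ be a set of at most $e^q$ points in the unit ball of $U\otimes(\RR^L)^{\otimes m}$. Then every $T\in U\otimes V_{[m]}$ satisfies
\[
\EE\max_{b\in\cB}|\ip{b}{\Xi T}|\le(2w)^m\theta'\norm T+(wR^2)^m\norm T_\otimes .
\]
\end{lem}

\begin{proof}
We use induction on $m$, for all $U$ simultaneously. The case $m=0$ is Cauchy--Schwarz. For $m\ge1$, normalize $\norm T=1$ and decompose $T$ by Lemma \ref{lem:decomp}.

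\emph{The term $T_0$.} The buckets divide the index tuples $\mathbf i=(i_1,\dots,i_m)$ into cells, according to the value $\ba\in[L]^m$ of $\pi(\mathbf i)=(\pi(i_1),\dots,\pi(i_m))$. We regard the entries $T_0[\mathbf i]$ and $b[\ba]$ as vectors in $U$. Let
\[
\omega_\ba=\sum_{\mathbf i:\,\pi(\mathbf i)=\ba}\norm{T_0[\mathbf i]}^2,\qquad\sigma^2=\max\big\{L^{-m},\ \max_\ba\omega_\ba\big\}.
\]
We have $\EE\omega_\ba\le L^{-m}$. Changing $\pi(i)$ changes $\omega_\ba$ by at most $\norm{T_0\cdot e_i}^2$. Each of these numbers is at most $\kappa^2$, and their sum is at most $m$. By the Efron--Stein inequality, $\mathrm{Var}(\omega_\ba)\le m\kappa^2$. Since $\kappa\le L^{-2m}$ and $m\le L^m$,
\begin{equation}\label{eq:sigma}
\EE\sigma^2\le L^{-m}+(L^mm\kappa^2)^{1/2}\le2L^{-m}.
\end{equation}

Now fix $\pi$ and $b$. Then
\[
\ip{b}{\Xi T_0}=\sum_{\mathbf i}W[\mathbf i]\,\xi_{i_1}\cdots\xi_{i_m},\qquad W[\mathbf i]=\ip{b[\pi(\mathbf i)]}{T_0[\mathbf i]}_U .
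\]
Here $\norm W^2\le\sum_\ba\norm{b[\ba]}^2\omega_\ba\le\sigma^2$. The part of $W$ in cell $\ba$ is obtained by contracting $T_0$ with $b[\ba]$ and applying a coordinate projection in each mode. So for small $I$,
\[
\norm W_I\le\kappa\sum_\ba\norm{b[\ba]}\le\kappa L^{m/2}\le\sigma q^{-m^3},
\]
where we used $q\le L^{j+1}$ and $\sigma\ge L^{-m/2}$.

For a standard Gaussian $G$ we have $|\xi_i|\le\lambda^{-1/2}\le\EE|G|/\lambda$. By symmetry and Jensen's inequality, every convex function $\Psi$ satisfies
\[
\EE\Psi(\xi_i)\le\EE\Psi\big(\sign[G]\,\EE|G|/\lambda\big)\le\EE\Psi(G/\lambda).
\]
The $q$th power of $\ip{b}{\Xi T_0}$ is convex in each $\xi_i$, so we may replace these variables one at a time. Lemma \ref{lem:moment} and $q^{1/(2j+2)}\le\theta\sqrt L$ then give
\[
\big(\EE_\xi\ip{b}{\Xi T_0}^q\big)^{1/q}\le(m/\lambda)^m\theta^mL^{m/2}\sigma.
\]
The expected maximum over $\cB$ is at most $|\cB|^{1/q}\le e$ times this bound. Averaging over $\pi$ with \eqref{eq:sigma}, we obtain
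\[
\EE\max_{b\in\cB}|\ip{b}{\Xi T_0}|\le e\sqrt2\,(m/\lambda)^m\theta^m\le\theta'.
\]

\emph{The terms $T_I$.} Condition on $\Xi_I$. View $T''=\Xi_IT_I=\sum_p(\Xi_IB_p)\otimes F_p$ as a tensor with $m-|I|$ modes, whose auxiliary space is $U\otimes(\RR^L)^{\otimes I}$. With this interpretation,
\[
\EE\norm{T''}\le1,\qquad\EE\norm{T''}_\otimes\le\sum_p\EE\norm{\Xi_IB_p}\,\norm{F_p}_\otimes\le R^2\norm T_\otimes .
\]
The remaining maps $\Xi_l$ are independent of $\Xi_I$, and the set $\cB$ is unchanged. So the induction hypothesis gives
\[
\EE\max_{b\in\cB}|\ip{b}{\Xi T_I}|\le(2w)^{m-1}\theta'+(wR^2)^{m-1}R^2\norm T_\otimes.
\]
Summing over the at most $w$ small sets and adding the bound for $T_0$ completes the induction.
\end{proof}

\subsection{From Tensors to Concepts}
By homogeneity, assume $\norm g=1$. Fix $m\in[k]$ and a partition $\Gamma_1,\dots,\Gamma_m$ of $[d]$. Call a set \emph{rainbow} if it has exactly one element in each $\Gamma_l$. Take $U=\RR$ and $T[\mathbf i]=\hat g(\{i_1,\dots,i_m\})$, so that $\norm T\le1$. A unit tensor in $V_I$ is the coefficient vector of a unit-norm polynomial of degree $|I|$ in the variables $\bigcup_{l\in I}\Gamma_l$. Hence $\norm T_\otimes\le\Delta_{j,k}(g)$.

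For $y\in\pmm^{[k]\times[L]}$ and $i\in\Gamma_l$, let $x_i(y)$ be $x_i^+$ if $y_{l,\pi(i)}=1$, and $x_i^-$ otherwise. The function $y\mapsto c(x(y))$ is a projection of $c$, so it lies in $\cC_{kL}$. Collect some of its Fourier coefficients in a random tensor,
\[
b_c[\ba]=\EE_y\Big[c(x(y))\prod_{l\le m}y_{l,a_l}\Big],\qquad y\text{ uniform}.
\]
Take the same coefficients of the centers of an optimal $\theta$-cover of $\cC_{kL}$, and project them onto the unit ball. This gives a nonrandom set $\cB$ of size at most $e^q$. By Bessel's inequality, $b_c$ is always within $\theta$ of $\cB$.

By the definitions,
\[
\ip{b_c}{\Xi T}=\EE_y\Big[c(x(y))\sum_{\mathbf i}T[\mathbf i]\prod_{l\le m}y_{l,\pi(i_l)}\xi_{i_l}\Big].
\]
For $i\in\Gamma_l$ we have $y_{l,\pi(i)}\xi_i=\big(\psi_i(x(y))-\psi_i(x(-y))\big)/\sqrt2$. For fixed $y$ and $\pi$, the points $x(y)$ and $x(-y)$ are independent samples from $\Dx$. Averaging over $x(-y)$, and then over $x(y)$, yields
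\[
\EE\ip{b_c}{\Xi T}=2^{-m/2}\sum_{\cS\text{ rainbow}}\hat g(\cS)\hat c(\cS).
\]
Replace $b_c$ by its nearest point of $\cB$, which costs at most $\theta\,\EE\norm{\Xi T}\le\theta$. By Lemma \ref{lem:sketch},
\[
\Big|\sum_{\cS\text{ rainbow}}\hat g(\cS)\hat c(\cS)\Big|\le2^{m/2}\Big(\theta+(2w)^k\theta'+(wR^2)^k\Delta_{j,k}(g)\Big).
\]

Now choose the partition by coloring each variable uniformly at random. Each set of size $m$ is rainbow with probability $m!/m^m\ge e^{-m}$. So the sum over all sets of size $m$ obeys the same bound with $(e\sqrt2)^m\le4^m$ in place of $2^{m/2}$. The empty set contributes at most $\Delta_{j,k}(g)$. Summing over $m$ gives
\[
|\ip{g}{c^{\le k}}|\le8^k\theta+(16w)^k\theta'+(8wR^2)^k\Delta_{j,k}(g).
\]
By the choice of $\theta$, each of the first two terms is at most $\alpha/2$. This proves \eqref{eq:structure} with $\Lambda=(8wR^2)^k$.

\noindent\textbf{The case $j=0$:}
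Define $\norm T_\otimes=\max_{\mathbf i}\norm{T[\mathbf i]}$. In place of Lemma \ref{lem:decomp}, visit $l=1,\dots,m$, and move into $T_{\{l\}}$ every slice $e_i\otimes(T'\cdot e_i)$, $i\in\Gamma_l$, whose norm exceeds $\kappa$. Each mode has at most $\kappa^{-2}\le R$ such slices, and each satisfies $\norm{T'\cdot e_i}_\otimes\le\norm T_\otimes$. All slices of the remainder $T_0$ have norm at most $\kappa$, which is all that \eqref{eq:sigma} requires. There are no small sets, so Lemma \ref{lem:moment} needs only $\norm W\le\sigma$. The rest of the proof is unchanged, with the $m\le w$ singletons playing the role of the sets $I$.\hfill$\blacksquare$

\section{Learning Other Hypothesis Classes}
\subsection{Arbitrary approximated classes}
We now drop closure under projections. The exponent then depends on the accuracy, and we determine it up to a constant factor. The link with Theorem \ref{thm:structure} is a higher-order form of Bourgain's junta theorem, proved in Appendix \ref{app:tail}.

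\begin{lem}\label{lem:tail}
Let $c$ be Boolean with $\norm{c^{>k}}\le\epsilon$, and let $1\le j\le k$. There is a set $\cJ$ of at most $J_0=\lfloor k^3(16/\lambda)^{2k}(4/\epsilon^2)^6\rfloor$ variables such that the polynomial
\[
\tilde p=\sum_{|\cS|\le k,\ |\cS\setminus\cJ|\le j}\hat c(\cS)\psi_\cS
\]
satisfies $\norm{c-\tilde p}^2\le70\,\epsilon^2\sqrt{k/j}$.
\end{lem}

\begin{theorem}\label{thm:general}
Let $1\le j\le k$ and $\alpha=\min\{1,\epsilon^2\sqrt{k/j}\}$.
\begin{enumerate}
\item There is $A=A(k,\epsilon,\lambda)$ such that every $(\epsilon,k)$-approximated class can be learned to error $\Popt+72\alpha$, with probability $1-\delta$, from $A(d^j+\log\frac1\delta)$ independent examples. Algorithm \ref{alg} achieves the same from $Ad^j\log(d/\delta)$ pairs in time $Ad^{3j}\log^2(d/\delta)$.
\item Let $\Dx$ be uniform, $k\ge10+4\log_2(1/\epsilon)$ and $d\ge2k$. For some $(\epsilon,k)$-approximated class, reaching error $\alpha/128$ with probability $1/2$ requires $2^{-13}\binom{d-k}{j}-2$ labels. This holds even if $\Popt=0$ and membership queries are allowed.
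\end{enumerate}
\end{theorem}

Consequently, let $k$ be as in item 2, and let the target excess error $\alpha'$ satisfy $72\epsilon^2\le\alpha'\le\frac1{128}\min\{1,\epsilon^2\sqrt k\}$. Then the worst-case sample complexity is $d^{\Theta(k\epsilon^4/\alpha'^2)}$ as $d\to\infty$.

\begin{proof}
\emph{Item 1.} We may assume $\alpha<1$. Let $\cT$ be the class of functions for which some set of at most $J_0$ variables has the following property: every assignment to it leaves the sign of a polynomial of degree at most $j$. This class is projection-closed. The set $\cT_N$ is a union of at most $(N+1)^{J_0}$ classes, each of VC dimension at most $2^{J_0}(N+1)^j$. By Fact \ref{fact:vc}, its entropy at any fixed radius is $O(N^j)$, under every distribution. So Theorem \ref{thm:structure} applies to $\cT$ with this $j$, at every degree and accuracy.

Given a concept $c$, take $\tilde p$ from Lemma \ref{lem:tail} and put
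\[
f=\clip[2\tilde p]=\EE_t\,\sign[\tilde p-t],\qquad t\text{ uniform on }[-\tfrac12,\tfrac12].
\]
Each $\sign[\tilde p-t]$ lies in $\cT_d$. Since $1-\clip[2z]\le(1-z)^2$ for all real $z$, we have $\norm{c-f}_1\le\norm{c-\tilde p}^2\le70\alpha$. Also $\norm{c-f}_1=2\,\EE_t\PP\{c\ne\sign[\tilde p-t]\}$. So some member of $\cT_d$ disagrees with $c$ with probability at most $35\alpha$. Minimizing the empirical error over a cover of $\cT_d$, as in Theorem \ref{thm:main}, proves the claim for independent examples.

For the algorithm, let $\mathrm{Var}_i$ denote the variance over the $i$th coordinate. Since $z\mapsto\clip[2z]$ is $2$-Lipschitz,
\[
\sum_\cS|\cS|\hat f(\cS)^2=\sum_i\EE\,\mathrm{Var}_i(f)\le4\sum_i\EE\,\mathrm{Var}_i(\tilde p)\le4k.
\]
Thus $\norm{f^{>k'}}\le\alpha$ for $k'=\lceil4k/\alpha^2\rceil$. Let $\Lambda$ be given by Theorem \ref{thm:structure} for $\cT$, $j$, $k'$ and $\alpha$. Run the algorithm with $j$, $k'$ and $\tau=\alpha/\Lambda$. Averaging \eqref{eq:structure} over $t$ gives $|\ip{g}{f^{\le k'}}|\le2\alpha$. As $|g|\le2$ pointwise, $|\ip gc|\le140\alpha+3\alpha$. Now \eqref{eq:error} bounds the excess error by $72\alpha$.

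\emph{Item 2.} Choose the integer $r$ with $\alpha/32<2^{-r}\le\alpha/16$. Since $\alpha\ge\epsilon^2$, we have $r\le k/2$. Let $N=\binom{d-r}{j}$. For a standard Gaussian vector $z\in\RR^N$, put
\[
u_z=N^{-1/2}\sum_\cS z_\cS\psi_\cS,\qquad f_z=\sign[u_z],\qquad\tilde f_z=\clip[16u_z],
\]
where $\cS$ ranges over the $j$-subsets of the last $d-r$ variables. Let $c_z$ equal $f_z$ on the subcube $x_1=\dots=x_r=1$, and equal $1$ elsewhere.

Let $x,x'$ be uniform points with independent coordinate pairs of correlation $1-2/k$. Given $x$ and $x'$, the values $u_z(x)$ and $u_z(x')$ are standard Gaussians with some correlation $\varrho$, and $\EE\varrho=(1-2/k)^j\ge1-2j/k$. Their signs differ with probability $\arccos(\varrho)/\pi\le\sqrt{(1-\varrho)/2}$. Therefore,
\[
(1-e^{-1})\,\EE_z\norm{f_z^{>k/2}}^2\le2\,\PP\{f_z(x)\ne f_z(x')\}\le2\sqrt{j/k}.
\]
Also $\EE_z\norm{f_z-\tilde f_z}_1\le\PP\{|u_z(x)|\le1/16\}\le1/16$. Call $z$ \emph{good} if $\norm{f_z^{>k/2}}^2\le16\sqrt{j/k}$ and $\norm{f_z-\tilde f_z}_1\le1/4$. By Markov's inequality, $z$ is good with probability at least $1/2$. The indicator of the subcube has degree $r\le k/2$, so for good $z$,
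\[
\norm{c_z^{>k}}^2\le2^{-r}\norm{f_z^{>k/2}}^2\le\alpha\sqrt{j/k}\le\epsilon^2.
\]
Hence the class $\{c_z:z\text{ good}\}$ is $(\epsilon,k)$-approximated.

Suppose that a predictor has error at most $\alpha/128$ for such a $c_z$, and let $h$ be its restriction to the subcube. Then $\ip{h}{f_z}\ge1/2$, so $\ip{h}{\tilde f_z}\ge1/4$. For fixed $h$, the map $z\mapsto\ip{h}{\tilde f_z}$ is odd and $16N^{-1/2}$-Lipschitz. By Gaussian concentration, it reaches $1/4$ with probability at most $e^{-N/8192}$. Once its other randomness is fixed, a learner that sees $n$ labels has at most $2^n$ possible outputs. For a random good $z$, it therefore succeeds with probability at most $2^{n+1}e^{-N/8192}$. This gives the bound on $n$.
\end{proof}

\subsection{Half-spaces and polynomial thresholds}
We close with an example for Theorem \ref{thm:main}. Fix $j\ge1$ and $\lambda$, and consider all Boolean functions of $s$ polynomial threshold functions of degree at most $j$. This class is projection-closed, and its VC dimension is at most $2^{O(s)}d^j$. By the noise sensitivity bounds of \cite{DRST,HKM} and Lemma \ref{lem:transfer}, it is $(\epsilon,k)$-approximated with $k=\mathrm{poly}(s/\epsilon)$. Corollary \ref{cor:vc} gives error $\Popt+\epsilon$ from $2^{\mathrm{poly}(s/\epsilon)}d^j\log d$ pairs, at constant confidence. The class contains the functions $f_z$ above, so $\Omega(d^j)$ labels are necessary and its exponent is exactly $j$.

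\appendices
\section{Proof of Lemma \ref{lem:alg}}\label{app:alg}
\noindent\textbf{Number of rounds:}
Suppose that all estimates have their stated accuracy. Initially $\norm g\le1$. An update uses a function $\pm\phi$ with $|\phi|\le1$ and $\ip{g}{\pm\phi}\ge\nu^2/2$. Clipping does not increase $|\eta-h|$, so the update decreases $\norm g^2$ by at least $\nu^4/4$. Hence $\norm g\le1$ throughout, and there are at most $4/\nu^4$ updates.

At termination, every listed $\phi$ satisfies $|\ip g\phi|\le\nu^2\le\tau$. This covers $\sign[h]$. It remains to show that in a round with $\Delta_{j,k}(g)>\tau$, some listed function has correlation greater than $\nu^2$ with high probability.

\noindent\textbf{The matrices:}
Given $\cR$ and the coordinates outside it, the two labeled examples of a pair are independent and identically distributed. Hence $M_r=\EE[zz^{\mathsf T}]$, where
\[
z[\cS]=\mathbf 1\{\cS\subseteq\cR\}\,\EE_{X_\cR}[g\psi_\cS]=\mathbf 1\{\cS\subseteq\cR\}\sum_{\cA\cap\cR=\emptyset}\hat g(\cS\cup\cA)\psi_\cA(X).
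\]
So $M_r$ is positive semidefinite, and its trace is at most $\norm g^2\le1$ by Bessel's inequality. Apply Parseval's identity, and then Jensen's inequality conditionally on $\cA\cap\cR=\emptyset$. This gives
\begin{align}
v^{\mathsf T}M_rv&=\EE_\cR\sum_{\cA\cap\cR=\emptyset}\Big(\sum_{\cS\subseteq\cR}v[\cS]\hat g(\cS\cup\cA)\Big)^2\nonumber\\
&\ge\sum_\cA2^{-|\cA|-2r}\Big(\sum_{\cS\cap\cA=\emptyset}v[\cS]\hat g(\cS\cup\cA)\Big)^2.\label{eq:quad}
\end{align}
Every kept eigenvector has $v^{\mathsf T}M_rv\ge\gamma$, so at most $1/\gamma$ are kept for each $r$. A vector $v$ of norm at most $1$ that is orthogonal to all of them has $v^{\mathsf T}M_rv\le3\gamma$.

\noindent\textbf{Finding a product:}
Suppose that $|\ip{g}{u_1\cdots u_s}|>\tau$ for a member of $\cQ_{j,k}$ with degrees $r_1,\dots,r_s$, and let $m=\sum_lr_l$. If $s=0$, the listed constant $\nu$ has correlation greater than $\nu^2$. So let $s\ge1$. For vectors $v_l$ indexed by the sets of size $r_l$, define the multilinear form
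\[
\Phi(v_1,\dots,v_s)=\EE_\chi\Big\langle g,\prod_lv_l^\chi\Big\rangle=s^{-m}\sum_{\cS_1,\dots,\cS_s\text{ disjoint}}\hat g(\cS_1\cup\dots\cup\cS_s)\prod_lv_l[\cS_l].
\]
Identify each $u_l$ with its coefficient vector. The $u_l$ use disjoint variables, so $|\Phi(u_1,\dots,u_s)|>s^{-m}\tau\ge2\tau_1$.

Let $v_2,\dots,v_s$ have norm at most $1$, and put $f=\EE_\chi\prod_{l\ge2}v_l^\chi$. Then $\norm f\le1$, and $f$ involves only parities of size $m-r_1$. By Cauchy--Schwarz and \eqref{eq:quad},
\[
|\Phi(v_1,\dots,v_s)|=s^{-r_1}\Big|\sum_\cA\hat f(\cA)\sum_{\cS\cap\cA=\emptyset}v_1[\cS]\hat g(\cS\cup\cA)\Big|\le2^k\big(v_1^{\mathsf T}M_{r_1}v_1\big)^{1/2}.
\]
The same bound holds in each argument. Replace the $u_l$, one at a time, by their projections onto the spans of the kept eigenvectors. This changes $\Phi$ by at most $k2^k\sqrt{3\gamma}=\tau_1$ in total. The coefficients of each projection in the kept eigenvectors have $\ell_1$-norm at most $\gamma^{-1/2}$. So some tuple of kept eigenvectors satisfies $|\Phi(v_1,\dots,v_s)|\ge\tau_1\gamma^{k/2}=4\nu$.

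For this tuple, let $\phi_\chi=\prod_lv_l^\chi$. Then $\norm{\phi_\chi}\le1$, and $|\ip{g}{\phi_\chi}|$ is a random variable in $[0,1]$ with mean at least $4\nu$. It is therefore at least $2\nu$ with probability at least $2\nu$. In that event, since $|t-\clip[t]|\le t^2/4$ and $|g|\le2$,
\[
|\ip{g}{\clip[\nu\phi_\chi]}|\ge2\nu^2-\nu^2/2>\nu^2.
\]
With a suitable constant in Step 3, all the colorings fail with probability at most $\delta'=\delta\nu^4/15$.

\noindent\textbf{Estimation and cost:}
A pair gives the unbiased estimate $Z=(Y-h(X))(Y'-h(X'))\,aa'^{\mathsf T}$ of $M_r$. Here $a[\cS]=\psi_\cS(X)\mathbf 1\{\cS\subseteq\cR\}$, and $a'$ is defined in the same way from $X'$. Both vectors have squared norm at most $(d/\lambda)^j$, and both have second moment matrix at most the identity. So the operator norms of $Z$, $\EE[ZZ^{\mathsf T}]$ and $\EE[Z^{\mathsf T}Z]$ are at most $16(d/\lambda)^j$.

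The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} has the following consequence. If these three norms of a random $N\times N$ matrix are at most $B$, and $\gamma\le1$, then the average of $O(B\gamma^{-2}\log(2N/\delta'))$ independent copies is within $\gamma$ of its mean, except with probability $\delta'$. Symmetrizing the average does not increase the error. Thus Step 2 needs $O(j\gamma^{-2}(d/\lambda)^j\log(d/\delta'))$ pairs, for total failure probability $\delta'$.

Step 3 involves at most $(2j/\gamma)^k$ tuples. By Hoeffding's inequality, Step 4 needs $O(\nu^{-4}\log(n_1/\delta'))$ examples, where $n_1$ is the length of the list. There are at most $5/\nu^4$ rounds, each with three failure events, so the total failure probability is at most $\delta$.

Evaluating $h$ costs $O(kd^j/\nu^4)$. Adding one pair to an estimate costs a further $O(d^{2j})$, and an eigendecomposition costs $O(d^{3j})$. Since $1/\nu=(2k^k/\tau)^{O(k)}$, the stated bounds follow.\hfill$\blacksquare$

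\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}
\noindent\textbf{Gaussian tails:}
Let $f$ be a Boolean function of a standard Gaussian vector, and let $w_n$ be its Hermite weight at degree $n$. Put $t=\sum_{n>k}w_n$. We claim that
\begin{equation}\label{eq:gauss}
\sum_{n>j}w_n\le23\sqrt{k/j}\;t.
\end{equation}
For independent standard Gaussian vectors $G,G'$, let $G_\vartheta=G\cos\vartheta+G'\sin\vartheta$. Define
\[
\mathrm{RS}(\vartheta)=2\,\PP\{f(G_0)\ne f(G_\vartheta)\}=\sum_nw_n(1-\cos^n\vartheta).
\]
A union bound along $G_0,G_\vartheta,\dots,G_{m\vartheta}$ gives $\mathrm{RS}(m\vartheta)\le m\,\mathrm{RS}(\vartheta)$. This is the subadditivity of \cite{KKO}.

Take $\vartheta=1/(2\sqrt k)$. For $n\le k$, the number $u=\cos^n\vartheta$ is at least $7/8$. Since $0\le\cos2\vartheta\le\cos^4\vartheta$, we get $1-\cos^n2\vartheta\ge1-u^4\ge3(1-u)$. With $a=\sum_{n\le k}w_n(1-\cos^n\vartheta)$, it follows that
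\[
3a\le\mathrm{RS}(2\vartheta)\le2\,\mathrm{RS}(\vartheta)\le2a+2t.
\]
Hence $\mathrm{RS}(\vartheta)\le a+t\le3t$. Now let $m=\lceil2\sqrt{k/j}\rceil\le3\sqrt{k/j}$. Then $j^{-1/2}\le m\vartheta\le3/2$, so $\cos^n(m\vartheta)\le e^{-1/2}$ for $n>j$. Thus $(1-e^{-1/2})\sum_{n>j}w_n\le\mathrm{RS}(m\vartheta)\le3mt$, which proves \eqref{eq:gauss}.

\noindent\textbf{Replacing the variables of small influence:}
We use the invariance argument of \cite{MOO}. Let $p=c^{\le k}$ and $\mathrm{Inf}_i=\sum_{\cS\ni i}\hat p(\cS)^2$, so that $\sum_i\mathrm{Inf}_i\le k$. Put $s=\epsilon^2/4$ and $\zeta=s^6k^{-2}(16/\lambda)^{-2k}$. The set $\cJ=\{i:\mathrm{Inf}_i>\zeta\}$ has at most $\lfloor k/\zeta\rfloor=J_0$ elements. Let $P$ be obtained from $p$ by replacing the $\psi_i$, $i\notin\cJ$, with independent standard Gaussians.

All these variables have mean $0$, variance $1$ and fourth moment at most $2/\lambda$. A multilinear polynomial $Q$ of degree at most $k$ in independent variables of this kind satisfies
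\[
\EE Q^4\le(16/\lambda)^k(\EE Q^2)^2.
\]
This is Bonami's inequality. To verify the constant, single out one variable $x$ and note that $\EE(Q_0+xQ_1)^4\le\EE Q_0^4+8\,\EE Q_0^2Q_1^2+\frac6\lambda\EE Q_1^4$. Then apply Cauchy--Schwarz and induction.

The function $\Psi(z)=\sqrt{z^2+s^2}$ satisfies $0\le\Psi(z)-|z|\le s$ and $|\Psi'''|\le s^{-2}$. Replace the variables one at a time, and expand $\Psi$ to second order in the variable being replaced. The first two moments agree, so the $i$th replacement changes the expectation of $\Psi$ by at most $s^{-2}(16/\lambda)^k\mathrm{Inf}_i^{3/2}$. The total change is at most $s^{-2}(16/\lambda)^kk\sqrt\zeta=s$. Hence $\big|\EE|P|-\EE|p|\big|\le2s$. Since $\EE P^2=\EE p^2$,
\[
\EE(|P|-1)^2\le\EE(|p|-1)^2+4s\le\norm{p-c}^2+\epsilon^2\le2\epsilon^2.
\]

\noindent\textbf{Completing the proof:}
Fix the variables in $\cJ$, and regard $P$ and $f=\sign[P]$ as functions of the Gaussian variables. Let $t'=\norm{f-P}^2$. By the last display, the average of $t'$ over the fixed variables is at most $2\epsilon^2$. Since $P$ has degree at most $k$, we have $\norm{f^{>k}}^2\le t'$. By \eqref{eq:gauss},
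\[
\norm{P^{>j}}^2\le\big(\norm{f^{>j}}+\sqrt{t'}\big)^2\le34\sqrt{k/j}\;t'.
\]
The average of the left side over the variables in $\cJ$ equals $\norm{p-\tilde p}^2$. Therefore
\[
\norm{c-\tilde p}^2=\norm{c-p}^2+\norm{p-\tilde p}^2\le\epsilon^2+68\epsilon^2\sqrt{k/j}\le70\epsilon^2\sqrt{k/j}.
\]
This proves the lemma.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{KSS} M. Kearns, R. Schapire, and L. Sellie, ``Toward efficient agnostic learning,'' \emph{Machine Learning}, vol. 17, 1994.
\bibitem{KKMS} A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, ``Agnostically learning halfspaces,'' \emph{SIAM J. Comput.}, vol. 37, 2008.
\bibitem{LMN} N. Linial, Y. Mansour, and N. Nisan, ``Constant depth circuits, Fourier transform, and learnability,'' \emph{J. ACM}, vol. 40, 1993.
\bibitem{HS21} M. Heidari and W. Szpankowski, ``On agnostic PAC learning using $\mathcal L_2$-polynomial regression and Fourier-based algorithms,'' arXiv:2102.06277, 2021.
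\bibitem{DFTWW} D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, ``Approximate resilience, monotonicity, and the complexity of agnostic learning,'' in \emph{SODA}, 2015.
\bibitem{BOW} E. Blais, R. O'Donnell, and K. Wimmer, ``Polynomial regression under arbitrary product distributions,'' \emph{Machine Learning}, vol. 80, 2010.
\bibitem{FKV} V. Feldman, P. Kothari, and J. Vondr\'ak, ``Tight bounds on $\ell_1$ approximation and learning of self-bounding functions,'' \emph{Theoret. Comput. Sci.}, vol. 808, 2020.
\bibitem{PSW} L. Pesenti, L. Slot, and M. Wiedmer, ``Agnostic learning in (almost) optimal time via Gaussian surface area,'' arXiv:2603.06027, 2026.
\bibitem{HS23} M. Heidari and W. Szpankowski, ``Agnostic PAC learning of $k$-juntas using $L_2$-polynomial regression,'' arXiv:2303.04859, 2023.
\bibitem{EI} A. Eskenazis and P. Ivanisvili, ``Learning low-degree functions from a logarithmic number of random queries,'' in \emph{STOC}, 2022.
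\bibitem{EIS} A. Eskenazis, P. Ivanisvili, and L. Streck, ``Low-degree learning and the metric entropy of polynomials,'' arXiv:2203.09659, 2022.
\bibitem{Bourgain} J. Bourgain, ``On the distribution of the Fourier spectrum of Boolean functions,'' \emph{Israel J. Math.}, vol. 131, 2002.
\bibitem{KKO} G. Kindler, N. Kirshner, and R. O'Donnell, ``Gaussian noise sensitivity and Fourier tails,'' \emph{Israel J. Math.}, vol. 225, 2018.
\bibitem{GKK} P. Gopalan, A. Kalai, and A. Klivans, ``Agnostically learning decision trees,'' in \emph{STOC}, 2008.
\bibitem{DNF} ``Efficient agnostic learning of DNFs with queries,'' preprint, arXiv:2612.45248.
\bibitem{DKKTZ} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, ``Agnostically learning multi-index models with queries,'' in \emph{FOCS}, 2024, arXiv:2312.16616.
\bibitem{TTV} L. Trevisan, M. Tulsiani, and S. Vadhan, ``Regularity, boosting, and efficiently simulating every high-entropy distribution,'' in \emph{CCC}, 2009.
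\bibitem{Feldman} V. Feldman, ``Distribution-specific agnostic boosting,'' in \emph{ICS}, 2010.
\bibitem{KK} A. Kalai and V. Kanade, ``Potential-based agnostic boosting,'' in \emph{NIPS}, 2009.
\bibitem{Peres} Y. Peres, ``Noise stability of weighted majority,'' arXiv:math/0412377, 2004.
\bibitem{Latala} R. Lata{\l}a, ``Estimates of moments and tails of Gaussian chaoses,'' \emph{Ann. Probab.}, vol. 34, 2006.
\bibitem{DS} A. De and R. Servedio, ``Efficient deterministic approximate counting for low-degree polynomial threshold functions,'' in \emph{STOC}, 2014.
\bibitem{SZ} E. Scheinerman and J. Zito, ``On the size of hereditary classes of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 61, 1994.
\bibitem{CT} A. Chernikov and H. Towsner, ``Hypergraph regularity and higher arity VC-dimension,'' arXiv:2010.00726, 2020.
\bibitem{BDE} A. Bik, J. Draisma, and R. Eggermont, ``Polynomials and tensors of bounded strength,'' \emph{Commun. Contemp. Math.}, vol. 21, 2019.
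\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Haussler} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol. 69, 1995.
\bibitem{BMOS} N. Bshouty, E. Mossel, R. O'Donnell, and R. Servedio, ``Learning DNF from random walks,'' \emph{J. Comput. System Sci.}, vol. 71, 2005.
\bibitem{DRST} I. Diakonikolas, P. Raghavendra, R. Servedio, and L.-Y. Tan, ``Average sensitivity and noise sensitivity of polynomial threshold functions,'' arXiv:0909.5011, 2009.
\bibitem{HKM} P. Harsha, A. Klivans, and R. Meka, ``Bounding the sensitivity of polynomial threshold functions,'' arXiv:0909.5175, 2009.
\bibitem{Tropp} J. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{MOO} E. Mossel, R. O'Donnell, and K. Oleszkiewicz, ``Noise stability of functions with low influences: invariance and optimality,'' \emph{Ann. of Math.}, vol. 171, 2010.
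\end{thebibliography}
\end{document}
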